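# Fixed-pattern separation beyond matchings: a dichotomy for biclique-free patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the constraints of an integer program are invariant under permutations of $n$ groups, each valid inequality comes with a whole orbit, called a pattern. This paper considers variables attached to pairs of groups. A 0-1 pattern is then a graph $H$, and separating it means finding a maximum-weight copy of $H$. Let $\mu$ be the least number of vertices whose deletion leaves maximum degree at most one. Suppose that $H$ has no $K_{b,b}$ subgraph and that $\mu\ge(bk\log n)^C$, where $C$ is an absolute constant. We show that every exact cover instance of size $k$ then reduces, non-uniformly, to the separation of this single pattern. A dichotomy follows for every class of $K_{b,b}$-free patterns, with $b$ fixed and weights in unary. Assuming that exact cover needs circuits of size $2^{k^{\Omega(1)}}$, separation takes randomized quasi-polynomial time exactly when $\mu$ is polylogarithmic. No closure property of the class is needed. This extends the criterion of Papadimitriou and Yannakakis from trees to all biclique-free graphs.

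**Keywords:** Polyhedral symmetries · Separation · Quadratic assignment · Complexity dichotomy.

Consider a set $V$ of $n$ groups, called *positions*, and a variable $x_{pq}$ for each unordered pair of positions. Let $H$ be a graph on $V$. A *copy* of $H$ is a graph on $V$ isomorphic to $H$. Suppose that all permutations of $V$ preserve the feasible set. If $\sum_{e\in E(H)}x_e\le\beta$ is valid, then so is the same inequality for every copy. The Fixed-Pattern Separation problem (FPS) is to find, given weights on the pairs, a copy of $H$ of maximum weight.

The motivation comes from the study of the Symmetric-weight Chain Precedence Knapsack problem [1]. There each variable belongs to one group, and a fixed pattern is separated by solving a matching problem. This is the basis of a two-phase Branch & Cut scheme, and [1] proposes extending the scheme to other problems with polyhedral symmetries. Variables on pairs are the next case, and the question is which patterns remain easy to separate.

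The (FPS) is the quadratic assignment problem with one fixed symmetric 0-1 matrix and no linear term. Depending on $H$, it is weighted matching, the traveling salesman problem, triangle packing, or a spanning tree problem with a prescribed shape.

In this paper, we show that, among patterns without large bicliques, only those close to a matching escape a reduction from exact cover. The main difficulty is that weights cannot tell a given vertex of $H$ where to go. A gadget may be defeated by a copy that uses an unintended part of $H$. For sparse patterns, we remove such parts by forcing them onto other positions. For denser patterns, we show by counting that no copy defeats many random gadgets at once.

Section 1 states the results and the first properties. Section 2 describes the gadgets. Section 3 treats sparse patterns, and Section 4 treats patterns with a dense subgraph. Section 5 completes the proofs.

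## 1 The Fixed-Pattern Separation problem

Let $\mu(H)$ be the least size of a set $K$ such that $H-K$ has maximum degree at most one. Subgraphs are not necessarily induced. Throughout, $n\ge4$, $b\ge2$, $k\ge3$ and $\lambda=\lceil\log_2n\rceil$.

An instance of Exact Cover by 3-Sets (X3C) is a set $Q$ with a family $\mathcal S$ of triples. The question is whether some of the triples partition $Q$. This problem is NP-complete [6]. The size of an instance is $|Q|+|\mathcal S|$.

**Theorem 1** *There are an absolute constant $C$ and a polynomial-time algorithm with the following property. Let $H$ be an $n$-vertex graph with no $K_{b,b}$ subgraph and with*
$$\mu(H)\ge(bk\lambda)^C .$$
*Given a suitable advice string of length $n^{O(1)}$, depending only on $H$ and $k$, the algorithm maps every (X3C) instance of size at most $k$ to integer weights of absolute value $n^{O(1)}$ and a threshold. Some copy of $H$ reaches the threshold if and only if the instance has an exact cover.*

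**Theorem 2** *Fix $b$. For $K_{b,b}$-free graphs $H$ and integer weights of absolute value at most $W$, the (FPS) can be solved in randomized time $n^{O((\mu(H)+1)^{2b})}W^{O(1)}$.*

**Corollary 1** *Fix $b$ and a class $\mathcal H$ of $K_{b,b}$-free graphs. Consider the (FPS) on $\mathcal H$ with unary weights.*

1. *If $\mu$ is bounded on $\mathcal H$, it has a randomized polynomial algorithm.*
2. *Suppose that, for some $\varepsilon>0$ and all large $n$, the class contains an $n$-vertex graph with $\mu\ge n^\varepsilon$. Then it has no such algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
3. *Assume that, for some $\varepsilon>0$ and all large $k$, (X3C) of size $k$ needs circuits of size $2^{k^\varepsilon}$. Then it has a randomized quasi-polynomial algorithm if and only if $\mu\le(\log n)^{O(1)}$ on $\mathcal H$.*

Theorem 1 allows $b$ to grow, so it also covers almost all graphs: a random graph has $b=O(\log n)$ and $\mu=n-O(\log n)$ with high probability. Negating the weights transfers all statements to complements. All copies have the same number of edges, so weights can be scaled and shifted into $[0,1]$.

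### 1.1 Related problems

**Trees and factors** The closest result is due to Papadimitriou and Yannakakis [2]. They identified $\mu$ as the parameter governing spanning trees of a prescribed shape, and proved NP-completeness when it grows polynomially. Kirkpatrick and Hell [3] proved that partitioning into copies of one fixed graph is NP-complete when that graph has a component with at least three vertices.

**Hereditary classes** Jansen and Marx [4] classified subgraph isomorphism for classes closed under vertex deletion. Bounded $\mu$ gives a randomized polynomial algorithm, and the other classes are NP-hard. Closure allows a reduction to replace $H$ by a convenient induced subgraph. In the (FPS), all of $H$ has to be placed. The results of [2–4] use uniform reductions, and those of [3, 4] concern unweighted problems, so they are not formally subsumed here.

**Orbits** Optimization over group orbits was studied by Barvinok and Vershik [5]. Orbits of knapsack inequalities are separated by matching in [1] and by sorting in [12].

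### 1.2 First properties and definitions

Copies are identified with their incidence vectors.

**Definition 1 (Layered system)** A layered system is a list of integer linear inequalities divided into layers. Each inequality must hold for every copy that satisfies all earlier layers with equality. A copy is *tight* if it satisfies the whole system with equality.

To *require* or *forbid* an edge $e$ is to put $x_e\le1$ or $-x_e\le0$ in the first layer.

**Definition 2 ($k$-hard pattern)** The graph $H$ is $k$-hard if, from advice depending on $H$ and $k$, every (X3C) instance of size at most $k$ can be turned into a layered system that has a tight copy exactly when an exact cover exists. The advice length, running time and coefficients are $n^{O(1)}$, and the number of layers is $O(1)$.

These bounds are absolute. The advice only records which construction below is used, together with its data.

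**Property 1** *If $H$ is $k$-hard, the conclusion of Theorem 1 holds.*

*Proof.* Let $s_1,\dots,s_h$ be the total slacks of the layers, with $|s_i|\le B=n^{O(1)}$. If a copy is not tight, its first non-tight layer has $s_i\ge1$. Thus the affine function $-\sum_i(2B)^{h-i}s_i$ is zero on tight copies and negative on all others. ∎

**Property 2** *Let $X$ be the set of vertices of $H$ whose degree exceeds some threshold. If $H[X]$ or $H-X$ is $k$-hard, so is $H$, with one more layer.*

*Proof.* Every copy $G$ satisfies $\sum_{p\in X}\deg_G(p)\le\sum_{p\in X}\deg_H(p)$. Equality holds exactly when the high-degree vertices of $G$ occupy $X$. Over these copies, $G[X]$ ranges over the copies of $H[X]$, and $G-X$ over those of $H-X$. ∎

This property will be applied at most twice in succession.

**Definition 3 (Pinning)** A pinning is a set $Z$ of positions together with a set of required edges inside $Z$, contained in at least one copy. A copy $G$ containing them is *compatible*, and $G-Z$ is its *remainder*. A graph is *present* if it is a subgraph of some remainder, and *absent* otherwise.

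Permuting the positions outside $Z$ preserves compatibility. A present graph can therefore be placed on any positions outside $Z$.

To *pin* a subgraph of a remainder is to add its vertices to $Z$ and require its edges. Absent graphs stay absent. To *exhaust* a graph $T$ is to pin a largest family of disjoint subgraphs isomorphic to $T$, the maximum being taken over all remainders. Afterwards $T$ is absent.

Put $N=60k$. A pinning is *stable* for a list $\mathcal L$ of graphs if one remainder contains $N$ occurrences of each present member of $\mathcal L$, all vertex-disjoint.

**Property 3** *If the members of $\mathcal L$ have $L$ vertices in total, any pinning can be made stable by adding at most $NL^2$ positions.*

*Proof.* Write each present member $N$ times in a row. If the pinning is not stable, pin the longest initial segment whose disjoint union is present. The next member becomes absent. This step adds at most $NL$ positions and occurs at most $L$ times. ∎

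## 2 Exact cover gadgets

Let $P(p,j)$ be a path on $p$ vertices with $j$ leaves attached to each vertex. If $P(3,0)$ is absent, then $\mu(H)\le|Z|$.

In this section the pinning is stable for a list $\mathcal L$, its edges are required, and all gadgets are placed outside $Z$. All inequalities have nonnegative coefficients. Hence, if a graph satisfies a system with equality, every copy containing that graph is tight, by induction on the layers.

### 2.1 Paths of bounded length

**Property 4** *Let $3\le p\le17$. If $P(p,j)$ is a present member of $\mathcal L$ and $P(p+1,j)$ is absent, then $H$ is $k$-hard.*

*Proof.* Build a graph $\Gamma$ with one vertex for each element of $Q$. For each triple $S=\{q_1,q_2,q_3\}$, add three paths on $p$ vertices, called *links*, with new inner vertices:

- $B_S$ joins $q_1$ to $q_2$;
- $B'_S$ joins $q_3$ to a new vertex;
- $A_S$ joins an inner vertex of $B_S$ to an inner vertex of $B'_S$.

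If $v$ is an end of $A_S$, let $g_v$ be the edge of $A_S$ at $v$. Make every other inner vertex $v$ of a link the end of a new path on $p$ vertices, called its *closer*. Let $g_v$ be the edge of the closer at $v$, and require the other edges of the closer.

Give each vertex of $\Gamma$ its own $j$ leaves, with required edges. There are enough positions, since $|V(\Gamma)|\le3p^2k\le pN$. A copy containing all required edges contains no $(p+1)$-vertex path of $\Gamma$.

For each inner vertex $v$ of a link, and both edges $e$ of that link at $v$, impose
$$x_{g_v}+x_e\le1. \tag{1}$$

The second layer consists of (1) for the vertices with a closer. It is valid because a full closer cannot be extended. Equality makes all edges of $A_S$ take the same value.

The third layer consists of (1) for the ends of the links $A_S$. It is now valid for the same reason. Equality makes all edges of $B_S$ and $B'_S$ take a common value $y_S$, opposite to that of $A_S$.

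The fourth layer says that at most one edge of $\Gamma$ is used at each element $q$. It is valid because a full link cannot be extended. Equality reads $\sum_{S\ni q}y_S=1$, so a tight copy gives an exact cover.

Conversely, an exact cover determines a spanning subgraph of $\Gamma$ satisfying these equalities. It consists of at most $3pk\le N$ disjoint paths, each on at most $p$ vertices. By stability, some compatible copy contains it together with its leaves. That copy is tight. ∎

### 2.2 Switches

Fix $j\ge1$. The following notation is used.

- For a graph $R$ of maximum degree at most $j+1$, the graph $R^+$ is obtained by attaching leaves until every vertex of $R$ has degree $j+1$.
- The graph $R_e$ is obtained by *cutting* the edge $e$: delete it and attach a new vertex to each of its ends.
- The graph $\Lambda_j$ is $R^+$ for $R$ a path on three vertices.
- For a graph $T$ with a marked vertex $u$, the graph $T(i,m)$ is obtained by joining $u$ to $m$ new vertices, each carrying $i$ new leaves.

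The next gadget is a version of the exclusive-or gadget for Hamiltonian circuits [7].

**Property 5** *Suppose that $P(3,j)$ is absent. Then $H$ is $k$-hard in each of the following cases.*

*(A) A triangle-free graph $R$ has disjoint edges $e,f$ such that $R^+$ is absent, while $(R_e)^+$ and $(R_f)^+$ are present members of $\mathcal L$.*

*(B) For some $0\le i<j$ and $m\ge1$, the graphs $\Lambda_j$ and $T(i,m)$ are present members of $\mathcal L$, while $T(i,m+1)$ and $T(i+1,1)$ are absent.*

*Proof.* A *slot* is a position with $j$ private leaves, whose edges are required. We first build a *switch*. It has private positions and one edge to each of four slots, which are grouped in two pairs.

In case (A), place $R^+$ and require all its edges except $e$ and $f$. Join the ends of $e$ to the first pair of slots and the ends of $f$ to the second pair, one slot each. Impose $x_e+x_f\le1$, which is valid because $R^+$ is absent. For each end $v$ of $e$, with slot $o$, impose $x_e+x_{vo}\le1$, and do the same for $f$. A violation would give $P(3,j)$ centered at $v$. Indeed, both ends of $e$ have $j$ required neighbors, and they share none because $R$ is triangle-free.

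In case (B), place $T(i,m-1)$ and two further vertices $v,v'$ with $i$ leaves each, all with required edges. Join $v$ to the first pair of slots and to $j-1-i$ further private positions. For each of these $j+1-i$ positions $z$, impose $x_{uv}+x_{vz}\le1$. Treat $v'$ in the same way with the second pair. Finally, impose $x_{uv}+x_{uv'}\le1$. These inequalities are valid because $T(i+1,1)$ and $T(i,m+1)$ are absent.

In both cases, the switch inequalities form the second layer. At equality, the switch *takes* exactly one pair: it uses the edges to these two slots and neither edge to the other two. A vertex joined to a taken slot has $j$ further neighbors, each of which is private or is the other slot of the pair.

Each of the two states, with its taken slots and their leaves, fits in at most three present members of $\mathcal L$. In case (A) it is $(R_e)^+$ or $(R_f)^+$. In case (B) it consists of $T(i,m)$, $\Lambda_j$ and fewer than $j$ isolated positions.

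Now create a slot for each element of $Q$. For each triple $\{q_1,q_2,q_3\}$, create slots $z_h,w_h$ and three switches, indexed by $h$ modulo 3. Switch $h$ has the pairs
$$\{q_h,z_h\}\qquad\text{and}\qquad\{z_{h+1},w_h\}.$$
All positions fit in $15k\le N$ present members of $\mathcal L$.

The third layer says that each element slot and each $z_h$ is taken at most once. Two pairs share at most one slot, so a slot taken twice would be the center of a $P(3,j)$. The layer is therefore valid.

Equality at the slots $z_h$ puts the three switches of a triple in the same state. Equality at the element slots then gives an exact cover. Conversely, an exact cover determines the states of all switches. These states and the unused slots are vertex-disjoint, so stability provides a compatible copy containing them. ∎

## 3 Sparse patterns

### 3.1 Bounded degree

**Theorem 3** *Let $H$ have at most $n$ vertices and maximum degree at most $\theta$, where $\theta\ge2$. If $H$ is not $k$-hard, then $\mu(H)\le(\theta k\lambda)^{O(1)}$.*

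*Proof.* We first find a small subcubic graph that $H$ does not contain. Put $s=\max(6\theta^3,2\lambda)$. Join two paths on $s$ vertices by a perfect matching. This can be done in $s!$ ways.

If the result embeds in $H$, the matching is determined by the images of the two paths and by one neighbor of each vertex of the first path. This allows at most $n^2\theta^{3s}$ matchings, whereas
$$s!\ge(s/\mathrm e)^s>(2\theta^3)^s\ge n^2\theta^{3s}.$$
Fix a matching for which there is no embedding, and number its edges $1,\dots,s$.

For a nonempty interval $I\subseteq\{1,\dots,s\}$, let $R[I]$ be obtained by cutting the matching edges outside $I$. These graphs are triangle-free and have maximum degree three. When $|I|=1$, the graph $R[I]$ is a tree.

Let $2\le j\le\theta$. Each tree $R[\{h\}]^+$ can be grown from $\Lambda_j$ by repeatedly choosing a leaf and giving it $j$ children. Fix one such growth. At each step, let $T$ be the current tree without the chosen leaf, marked at the parent of that leaf. The step passes through $T(0,1),T(1,1),\dots,T(j,1)$.

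Let $\mathcal L$ contain:

- all $P(p,j)$ with $3\le p\le18$ and $0\le j\le\theta$;
- for each $2\le j\le\theta$, the graph $\Lambda_j$ and all $R[I]^+$;
- for each growth step, all $T(i,m)$ with $0\le i\le j$ and $1\le m\le\theta+1$.

By Property 3, stabilizing for $\mathcal L$ adds at most $z_0=(\theta k\lambda)^{O(1)}$ positions. Stabilize the empty pinning.

*Claim. If $2\le j\le\theta$ and $P(3,j)$ is absent, then $P(3,j-1)$ is absent.*

Suppose that $P(3,j-1)$ is present. Two applications of Property 4 show that $P(5,j-1)$ is present, and hence so is its subgraph $\Lambda_j$.

Suppose that some $R[\{h\}]^+$ is absent. At some step of its growth, $T(i,1)$ is present and $T(i+1,1)$ is absent, with $i<j$. The graph $T(i,\theta+1)$ is absent by the degree bound. Property 5(B) then applies for some $m$, a contradiction.

Thus all $R[\{h\}]^+$ are present. Choose a shortest interval $I$ such that $R[I]^+$ is absent. It exists, since the full interval qualifies, and $|I|\ge2$. Cutting its first or its last matching edge gives a present member of $\mathcal L$. Property 5(A) applies, a contradiction. The claim follows.

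The graph $P(3,\theta)$ is absent by the degree bound, so $P(3,1)$ is absent. It remains to deal with paths and cycles.

Fix a compatible copy $G$ and write $\mu=\mu(H)$. Every cycle of length $\ell\ge5$ in $G-Z$ spans a component, since an edge leaving it would create $P(3,1)$. Such a component contains at least $\ell/5$ disjoint three-vertex paths. These components therefore have at most $5\mu$ vertices in total. For some $\ell\in\{5,\dots,14\}$, those with $\ell$ vertices have at most $\mu/2$ vertices in total.

It follows that disjoint $\ell$-cycles cover at most $\mu/2+14z_0$ vertices of $G$, and hence of any copy. Exhaust the $\ell$-cycle and stabilize again.

If $P(3,0)$ were still present, Property 4 would show that $P(\ell+4,0)$ is present. Property 5(A) would then apply with $j=1$ and $R$ the $\ell$-cycle. So $P(3,0)$ is absent, and
$$\mu\le|Z|\le\mu/2+16z_0. \qquad ∎$$

### 3.2 Bounded density

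A graph is *$d$-sparse* if every set of $t$ vertices spans at most $dt$ edges, where $d\ge1$ is an integer.

**Theorem 4** *If $H$ is $d$-sparse and not $k$-hard, then $\mu(H)\le(dk\lambda)^{O(1)}$.*

*Proof.* Put $\mu=\mu(H)$, $\theta=2d$ and $\Theta=56d(\theta+1)^2$. Let $f$ be the bound of Theorem 3 for maximum degree $\Theta$, and put
$$a=4d\mu/\Theta+f.$$
Let $X$ be the set of vertices of degree greater than $\theta$, and $Y$ the set of vertices of degree at most $\Theta$. Property 2 gives $\mu(H[Y])\le f$.

Let $K$ attain $\mu$. Each vertex of $X\setminus K$ has at least $2d$ neighbors in $K$. Hence $2d|X\setminus K|\le d(|X\setminus K|+\mu)$, and $|X|\le2\mu$. At most $4d\mu/\Theta$ vertices have degree greater than $\Theta$ in $H[X]$. Deleting them and applying Property 2 twice gives $\mu(H[X])\le a$.

Start from the empty pinning. For $j=\theta,\theta-1,\dots,0$, exhaust $P(7,j)$ and then stabilize for $P(3,j),\dots,P(6,j)$. By Property 4, the graph $P(3,j)$ is absent at the end of step $j$.

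We claim that each exhaustion pins at most $a$ subgraphs, as long as $|Z|\le\mu$. For $j=\theta$, the underlying paths are disjoint and use only vertices of degree greater than $\theta$. There are at most $\mu(H[X])\le a$ of them.

Let $j<\theta$, so that $P(3,j+1)$ is absent. Consider a $P(7,j)$ in a remainder. None of its three middle path vertices has a neighbor in the remainder outside this subgraph, since that would create $P(3,j+1)$. Each of them thus has fewer than $7\theta\le\Theta/2$ neighbors in the remainder.

In a disjoint family, at most $f$ subgraphs have all three middle vertices of degree at most $\Theta$ in the copy. Each of the others contains a vertex with more than $\Theta/2$ neighbors in $Z$. If there are $t$ such vertices, then $t\Theta/2\le d(t+|Z|)$, so $t\le4d\mu/\Theta$. This proves the claim.

As long as $|Z|\le\mu$, the steps therefore pin a total of at most
$$7(\theta+1)^2a+O(k\theta^3)=\mu/2+g$$
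positions, where $g=(dk\lambda)^{O(1)}$. If $\mu>2g$, then $|Z|<\mu$ throughout. This contradicts the absence of $P(3,0)$ at the end. ∎

## 4 Patterns with a dense subgraph

We now recognize vertices by their neighbors in a small random set. Such distinguishing sets go back to Babai [8]. Here a copy may put the wrong vertices on that set, and the proof has to control every such choice.

**Theorem 5** *There is an absolute constant $C_1$ such that every $K_{b,b}$-free graph on $n$ vertices with an $r$-regular subgraph, $r\ge(bk\lambda)^{C_1}$, is $k$-hard.*

Let $U$ be the vertex set of this subgraph, and put $m=|U|>r$. For a small absolute constant $c>0$, set
$$q=bk(k-1),\qquad \sigma=\frac{c}{b^3q^3\lambda},\qquad \rho=\frac{3\lambda}{\sigma},\qquad D=2b^2\rho .$$
The constant $C_1$ is chosen after $c$. Thus $r$ exceeds any of the fixed polynomials in $b,q,\lambda,1/\sigma$ that occur below.

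### 4.1 Anchors and types

Sample each vertex of $U$ with probability $\sigma$. The Chernoff and Markov inequalities give a set $S_1$ with $|S_1|\le2\sigma m$ in which every vertex of $U$ has at least $2b^2$ neighbors.

Let $\hat U$ consist of the vertices having the same neighborhood in $S_1$ as some vertex of $U$. Fewer than $b$ vertices share each such neighborhood, so $|\hat U|\le bm$. Sampling $\hat U$ in the same way gives a set $S_2$ with $|S_2|\le2\sigma bm$ that meets every set $N(v)\triangle N(v')$ having more than $\rho$ elements in $\hat U$. Indeed, the probability of missing one is at most $n^2\mathrm e^{-3\lambda}<1/4$.

The vertices of $S=S_1\cup S_2$ are the *anchors*, and $|S|\le4\sigma bm\le m/8$. The *type* of a vertex outside $S$ is its neighborhood in $S$. Its *class* is the set of vertices outside $S$ with the same type. Classes of vertices of $U\setminus S$ lie in $\hat U$ and have fewer than $b$ members.

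For $z,u,u'\in U\setminus S$, say that $u$ *nearly contains* $z$ if the type of $u$ misses fewer than $b$ elements of the type of $z$. Say that $u,u'$ *cover* $z$ if the union of their types contains the type of $z$. Since $H$ has no $K_{b,b}$:

- (a) fewer than $b$ vertices nearly contain a given $z$;
- (b) if $u$ does not nearly contain $z$, fewer than $b$ vertices $u'$ cover $z$ together with $u$.

For (a), $b$ such vertices would have at least $2b^2-b^2\ge b$ common neighbors.

Two vertices of $U\setminus S$ *clash* if one nearly contains the other, or if there are both edges and non-edges between their classes. In the second case, a member of one class distinguishes two members of the other. At most $b\rho$ vertices of $\hat U$ do this for a given class. Together with (a), this shows that any $t$ vertices contain at most $Dt$ clashing pairs.

Delete from the regular subgraph the edges meeting $S$ and the edges whose ends clash. At least $rm/2-r|S|-Dm\ge rm/4$ edges remain. Greedily choose edges whose ends all lie in different classes. Each choice excludes at most $2br$ edges, so we obtain a matching $\mathcal M$ of size $M\ge m/(8b)$.

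### 4.2 Random regions

Put $E=\lambda|S|$. There are at most $2^E$ injections $\phi:S\to V(H)$. For $v\notin\phi(S)$, its *$\phi$-type* is $\{w\in S: v\phi(w)\in E(H)\}$.

Take two edges of $\mathcal M$, and consider the graph induced by the four classes of their ends. Call the two edges *intact for $\phi$* if this graph has an induced embedding in $H-\phi(S)$ that sends each vertex to a vertex whose $\phi$-type equals its type. Let $B_\phi$ be the graph on $\mathcal M$ whose edges are the pairs that are not intact.

Choose uniformly at random $t=2E+4$ disjoint sets of $q$ edges of $\mathcal M$, called *regions*. The choice of parameters gives
$$\frac{btq^3}{M}\le64c+\frac{32b^2q^3}{m}, \tag{2}$$
which can be made as small as needed. In particular, $tq/M\le1/4$.

A region is *clean* if no two of its vertices clash, and no vertex $z$ of it is covered by vertices $u,u'\ne z$ lying on different edges of a common region. A fixed region can fail to be clean in three ways.

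- Two of its vertices clash. There are at most $2DM$ clashing pairs, none of which is an edge of $\mathcal M$. The probability is $O(Dq^2/M)$.
- A covering triple has $z$ and $u$ on the same edge. By (b), there are $O(bM)$ such triples. The probability is $O(bq^2/M)$.
- A covering triple uses three different edges. By (a) and (b), there are $O(bM^2)$ such triples. Each is placed as specified with probability $O(tq^3/M^3)$.

By (2), the total is at most $1/8$. With probability at least $3/4$, there are therefore at least $E+2$ clean regions.

Suppose that $B_\phi$ has a matching of size $E+2$. The selected elements of $\mathcal M$ form a vertex cover of $B_\phi$ with probability at most $(2tq/M)^{E+2}\le2^{-E-2}$. By a union bound over $\phi$, we can fix the regions so that at least $E+2$ are clean and the following holds.

(∗) *If the selected elements form a vertex cover of $B_\phi$, then $B_\phi$ has no matching of size $E+2$.*

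### 4.3 Encoding products of binary variables

In each clean region, divide the edges into groups of $2b$, one group for each pair $1\le i<i'\le k$. As $H$ has no $K_{b,b}$, each group contains edges $uv$ and $u'v'$ such that $uv'$ is a non-edge. Writing $h$ for the adjacency matrix of $H$,
$$\Delta=h_{uv}-h_{uv'}-h_{u'v}+h_{u'v'}\in\{1,2\}.$$
Assign the ordered pair $(u,u')$ to $i$ and the ordered pair $(v,v')$ to $i'$.

For each $i$, concatenate its $k-1$ pairs into a cyclic sequence $z_1,\dots,z_{2k-2}$. Consecutive terms lie on different edges of $\mathcal M$. Since $H$ is drawn on $V$, these vertices are also positions. Call them *moving*, and give position $z_l$ the *list* $\{z_l,z_{l+1}\}$.

Require or forbid every pair of non-moving positions, as in $H$. For each moving position, forbid its edges to the anchors outside the two types of its list. A copy respecting these conditions is *admissible*. In such a copy, the type of a position is its neighborhood in $S$.

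A clean region is *good* in an admissible copy if there is a vector $y\in\{0,1\}^k$ with two properties. First, each position $z_l$ of sequence $i$ has the type that $z_{l+y_i}$ has in $H$. Second, each group satisfies
$$x_{uv}=h_{uv}+(h_{u'v}-h_{uv})y_i+(h_{uv'}-h_{uv})y_{i'}+\Delta\,y_iy_{i'}. \tag{3}$$

**Property 6** *Every admissible copy has a good region.*

*Proof.* Let $G$ be admissible, and let $\phi$ be the restriction to $S$ of an isomorphism from $G$ to $H$. The classes of two unselected edges of $\mathcal M$ contain no moving position, so these edges are intact for $\phi$. The selected elements thus form a vertex cover of $B_\phi$. By (∗), some clean region has all its pairs of edges intact.

Let $z$ be a moving vertex of this region, with a class of size $a$. By intactness, at least $a$ positions of $G$ have the type of $z$. Exactly $a-1$ non-moving positions do, so some moving position does. The list of this position covers $z$. By cleanliness, it is one of the two lists containing $z$.

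A cyclic sequence has equally many types and positions. Hence each of its types occurs exactly once on it, and either no type is shifted or all are. This defines $y_i$.

Moreover, exactly $a$ positions of $G$ have the type of $z$. The embeddings given by intactness therefore use all positions of the types concerned. Between two classes of a clean region, all pairs are edges or none is. Thus $x_{uv}$ is determined by the types at positions $u$ and $v$, which gives (3). ∎

*Proof of Theorem 5.* The graph $H$ itself is admissible. Choose an admissible copy $G^*$ with as many non-good clean regions as possible. For each of them, require or forbid, as in $G^*$, all pairs inside the region and all pairs between the region and $S$. These regions now remain non-good.

By Property 6, some region is good in $G^*$. By maximality, it is good in every copy respecting the enlarged conditions. All vectors $y$ occur in it. Indeed, rotating the vertices of $G^*$ by one step along one of its sequences, in the appropriate direction, changes the corresponding $y_i$ and respects all conditions.

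Use these conditions as the first layer. The two types of a list differ at some anchor, so $y_i$ equals $x_{pw}$ or $1-x_{pw}$ for a fixed pair $pw$. By (3), each $\Delta y_iy_{i'}$ is an affine function of $x$ with bounded integer coefficients.

Assign one variable $y_i$ to each triple of the (X3C) instance. The second layer consists of $-\Delta y_iy_{i'}\le0$ for intersecting triples. The third consists of $\sum_i y_i\le1$ for each element, the sum being over the triples containing it. Tight copies exist exactly when there is an exact cover. ∎

## 5 The dichotomy

*Proof of Theorem 1.* We use Pyber's theorem [9]: for an absolute constant $c_0$, every graph with $t\ge2$ vertices and at least $c_0r^2t\log_2t$ edges has an $r$-regular subgraph.

Take $r=\lceil(bk\lambda)^{C_1}\rceil$. If $H$ is not $k$-hard, Theorem 5 shows that it has no $r$-regular subgraph. It is then $d$-sparse for $d=\lceil c_0r^2\lambda\rceil$, and Theorem 4 gives $\mu(H)\le(bk\lambda)^{O(1)}$. For $C$ large enough, $H$ is therefore $k$-hard, and Property 1 concludes. ∎

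The algorithm follows the exact matching approach of [2, 4]. It relies on the following result [10]: a perfect matching of prescribed total weight can be found in randomized polynomial time when the weights are in unary.

*Proof of Theorem 2.* Let $K$ be the vertex set of a maximal family of disjoint three-vertex paths. Then $|K|\le3\mu(H)$, and $H-K$ consists of isolated vertices and edges.

Any $b$ vertices of $K$ have fewer than $b$ common neighbors. The vertices outside $K$ therefore have $O((\mu+1)^b)$ different neighborhoods in $K$. Define the *kind* of an edge of $H-K$ as the pair of neighborhoods in $K$ of its ends. There are $\kappa=O((\mu+1)^{2b})$ kinds.

Enumerate the at most $n^{|K|}$ placements of $K$. For each one, form a multigraph on the remaining positions, with one edge for each pair of positions, kind and orientation. For each isolated vertex of $H-K$, add a new vertex joined to all remaining positions. Weight each edge by the contribution of the corresponding placement, including its edges to $K$.

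Completions of the placement correspond to perfect matchings with a prescribed number of edges of each kind. These numbers can be encoded as additional digits of the weights, which then have magnitude $n^{\kappa+O(1)}W$. Trying all possible objective values proves the bound. ∎

*Proof of Corollary 1.* Theorem 2 gives the algorithms. For the lower bounds, a randomized algorithm yields circuits with polynomial overhead, and the advice of Theorem 1 can be built into them.

In item 2, Theorem 1 applies with $k=n^{\Omega(1)}$, giving polynomial circuits for (X3C).

In item 3, suppose that an algorithm runs in time $2^{(\log n)^a}$ on polynomially bounded weights, and that $\mu$ is not polylogarithmic on $\mathcal H$. For every $A$, Theorem 1 applies with $k=\lceil(\log n)^A\rceil$ to infinitely many members of $\mathcal H$. Choosing $A>(a+1)/\varepsilon$ contradicts the assumption. ∎

## 6 Perspectives

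For biclique-free patterns on pairs of groups, these results delimit exact separation in the two-phase scheme of [1]. Under the stated assumptions, each pattern of the pool must be a matching up to polylogarithmically many vertices. The parameter $\mu$ does not locate the exact boundary of polynomial time within that range. For example, a path on $\log n$ vertices together with isolated vertices is polynomial by color-coding [11].

The main case left open is that of graphs which contain, together with their complements, bicliques of size polynomial in $\mu$. Directed patterns and patterns with general integer coefficients are not treated either. It would also be of interest to remove the advice from Theorem 1 and to allow binary weights in Theorem 2.
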